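# Graph matching between bipartite and unipartite networks at the minimax sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bipartite-to-unipartite graph matching, an observed graph on $n$ vertices is, after an unknown relabeling, the conditional independence graph of the $m$ columns of a bipartite network. For Gaussian edge weights, Arroyo, Priebe and Lyzinski proved exact recovery under a condition that forces $m\gtrsim n\log n$. We replace their condition by a weaker, local one. For every graph, we determine the minimax sample size up to constant factors and an additive term of the order of the maximum degree. For Erdős–Rényi graphs with weak interactions we find the sharp threshold, and show that maximum pseudo-likelihood attains it. This threshold lies far below the sample size needed to learn the edges of the graphical model.

## 1 Introduction

Graph matching seeks the unknown correspondence between the vertices of two networks. For pairs of correlated unipartite graphs, sharp recovery thresholds are known in several models [7, 20, 21]. Arroyo, Priebe and Lyzinski [1] introduced a version in which the second network is bipartite, and its columns are samples from a graphical model on a relabeled copy of the first. Their exact recovery theorem compares every wrong permutation with the error of estimating the whole precision matrix. As a result, the sample size it requires grows at least linearly with the number of edges.

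One alternative is to collapse the bipartite network by learning its graphical model, and to match afterwards. Suppose the maximum degree is $d$ and the interactions have size at least $\theta$. Learning the graph needs order $\theta^{-2}\log n$ samples in the worst case [19]. Order $d\,\theta^{-2}\log n$ suffices [12], and the factor $d$ can be dropped for well-conditioned models when $m\gg d^2\log n$ [16]. Lower bounds for testing properties of the graph appear in [13].

The closest minimax result is that of Han, Rigollet and Stepaniants [9], who align two Gaussian samples with a common unknown covariance. Their rate, like ours, has a square-root term caused by nuisance parameters, a phenomenon familiar from signal detection [10]. Their bound concerns a global Frobenius loss, and the corresponding sample size is at least of order $n\log n$.

Here we determine how many samples exact matching needs for each given graph. Theorem 1 weakens the recovery condition of [1], both for their maximum likelihood estimator and, further, for pseudo-likelihood. Theorem 2 gives a matching lower bound, and Theorem 3 gives the sharp constant for random graphs. For an Erdős–Rényi graph with $\log n\ll np\ll n$ and weak interactions of magnitude $\theta$, the sample sizes compare as follows.

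| Approach | Sample size |
|---|---|
| Guarantee of [1] | order $\theta^{-2}\,n\log n$ |
| Learning the graph first | order $\theta^{-2}\log n$ |
| Theorem 3 (necessary and sufficient) | $(1+o(1))\,\theta^{-2}\sqrt{8\log n/(np)}$ |

## 2 Problem formulation

### 2.1 The Gaussian bipartite-to-unipartite model

Let $A$ be the adjacency matrix of a simple graph on $[n]$ that is neither empty nor complete, with maximum degree $d$. A *copy* of $A$ is the edge set of $P^\top AP$ for a permutation matrix $P$. Let $S$ be the copy given by the true permutation $P^\ast$. Recovering $S$ is the same as recovering $P^\ast$ up to automorphisms of $A$.

The columns of the bipartite matrix $B\in\mathbb R^{n\times m}$ are i.i.d. $\mathrm N(0,\Sigma)$, and $\Theta^\ast=\Sigma^{-1}$ satisfies
$$L^{-1}I\preceq\Theta^\ast\preceq LI,\qquad \Theta^\ast_{ij}=0\ \text{ if } i\ne j\text{ and }\{i,j\}\notin S. \tag{1}$$
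For a copy $T\ne S$, define
$$D_T=|S\setminus T|,\qquad \delta_T=\sum_{\{i,j\}\in S\setminus T}(\Theta^\ast_{ij})^2,$$
and let $k_T$ be the least number of vertices moved by a permutation taking $S$ to $T$. Then $D_T\le k_Td$, and at most $n^k$ copies have $k_T=k$.

Let $\widetilde\Theta_P$ maximize the expected log-likelihood among precision matrices supported on $P^\top AP$ and the diagonal. Theorem 1, part 2, of [1] assumes eigenvalue bounds on *every* $\widetilde\Theta_P$. It shows that maximum likelihood recovers $P^\ast$ with probability $1-O(1/n)$ if
$$\Big(\min_{P\ne P^\ast}\|\widetilde\Theta_P-\Theta^\ast\|_F^2\Big)\wedge C_1\ \ge\ C_2\,\frac{(\|A\|_F^2+n)\log n}{m}. \tag{2}$$

### 2.2 Likelihood and pseudo-likelihood matching

Write $X=B^\top$ and $\widehat\Sigma=X^\top X/m$. For a matrix $M$, let $M_i$ be its $i$-th column and $M_J$ the submatrix of columns in $J$. For a copy $T$, let $T_i$ be the neighborhood of $i$.

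The estimator $\widehat S_{\rm ML}$ of [1] maximizes $\hat\ell(\Theta)=\log\det\Theta-\langle\widehat\Sigma,\Theta\rangle$ over copies and precision matrices supported on them. That paper also proposes Besag's pseudo-likelihood [3], without a recovery guarantee. In the Gaussian model this gives
$$\widehat S_{\rm PL}\in\arg\min_T R_T(X),\qquad R_T(X)=\frac m2\sum_{i=1}^n\log\min_b\|X_i-X_{T_i}b\|^2 .$$

To reach sample sizes below $d\log n$ we also use a regularized version, built from pairwise tests in the manner of Le Cam and Birgé [4]. Let $\mathcal W_{T,T'}$ be the set of $X$ such that, for every $i$, the singular values of $X_{\{i\}\cup T_i\cup T'_i}/\sqrt m$ lie in $[1/(2\sqrt L),2\sqrt L]$. Put
$$\mathcal A_{T,T'}=\{X\in\mathcal W_{T,T'}:R_T(X)\le R_{T'}(X)\}.$$
Say that $T$ *beats* $T'$ if the data are strictly closer to $\mathcal A_{T,T'}$ than to $\mathcal A_{T',T}$ in Frobenius distance. The estimator $\widehat S_{\rm R}$ is the copy that beats all others, and is arbitrary if there is none.

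## 3 Solving the matching problem with few samples

Throughout, $c$ and $C$ are positive constants that depend only on $L$ and may change from line to line. Proofs are in the Appendix.

**Theorem 1.** *Assume (1), and let $\psi_T=\min\{m\delta_T,\ m^2\delta_T^2/D_T\}$.*

1. *If $m\ge C(d+\log n)$, then*
$$\mathbb P(\widehat S_{\rm R}\ne S)\le C\sum_{T\ne S}e^{-c\psi_T}.$$
*If $m\ge Cd\log n$, the same bound holds for $\widehat S_{\rm PL}$ with $e^{-cm}$ added. In particular, under its sample size condition, each estimator equals $S$ with probability at least $1-1/n$ if*
$$m\delta_T\ge C\Big(\sqrt{D_Tk_T\log n}+k_T\log n\Big)\quad\text{for all }T\ne S. \tag{3}$$

2. *If $m\ge C(\|A\|_F^2+n\log n)$ and*
$$m\delta_T\ge C\Big(\min\{k_Td,\ \|A\|_F^2+n\}+k_T\log n\Big)\quad\text{for all }T\ne S, \tag{4}$$
*then $\widehat S_{\rm ML}=S$ with probability at least $1-C/n$.*

Up to constants, each part covers every instance satisfying (2). Indeed, if $T$ is the copy given by $P$, we show in Appendix B that
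$$\|\widetilde\Theta_P-\Theta^\ast\|_F^2\wedge1\le C\delta_T, \tag{5}$$
and the right sides of (3) and (4) are at most $C(\|A\|_F^2+n)\log n$. The new conditions charge a wrong copy only for the vertices it moves, and they need eigenvalue bounds only on $\Theta^\ast$. Part 1 also allows $m$ to be logarithmic in $n$.

### 3.1 Matching an arbitrary graph

Let $\mathbb M_S(\theta)$ be the set of matrices satisfying (1) with $|\Theta^\ast_{ij}|\ge\theta$ on all edges of $S$, and assume it is non-empty. For $0<\varepsilon\le1/4$, let $m^\ast$ be the least $m$ for which some estimator has error probability at most $\varepsilon$ for every copy $S$ and every $\Theta^\ast\in\mathbb M_S(\theta)$.

Let $\nu(r)$ be the number of copies $T\neq S$ with $D_T\le r$, which does not depend on $S$. Define
$$\Lambda=\max_{r:\ \nu(r)\ge1}\ \frac{\log(\nu(r)/\varepsilon)}{r}.$$

**Theorem 2.** *For every graph $A$ as above, the following hold.*

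1. *$m^\ast\le C\big(d+(\Lambda+\sqrt\Lambda)/\theta^2\big)$, and $\widehat S_{\rm R}$ attains this bound.*
2. *If $L\ge2$ and $\theta\min\{d,\sqrt{d+\log n}\}\le c$, then $m^\ast\ge c\Lambda/\theta^2$ and $m^\ast(m^\ast+d)\ge c\Lambda/\theta^4$. Consequently,*
$$m^\ast+d\ \asymp\ d+\frac{\Lambda+\sqrt\Lambda}{\theta^2}.$$

In part 2, the order of $m^\ast$ itself is $(\Lambda+\sqrt\Lambda)/\theta^2$ whenever this quantity is at least of order $d$. Since (1) forces $\theta\le L/\sqrt d$, the restriction on $\theta$ loses only a constant factor when $d$ is bounded or $d\gtrsim\log n$.

When $d<n/2$, we have
$$\frac{\log(n/\varepsilon)}{4d}\le\Lambda\le4\log(n/\varepsilon). \tag{6}$$
For bounded degree and fixed $\varepsilon$, the minimax sample size is therefore of order $\theta^{-2}\log n$, and collapsing by learning the graph loses only a constant factor. When $\Lambda\ll\log n$, matching is strictly easier than learning an unknown graph.

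### 3.2 Matching an Erdős–Rényi graph

An Erdős–Rényi graph with $p\le1/3$ and $np/\log n\to\infty$ has $\Lambda\asymp\log(n/\varepsilon)/(np)$ with high probability, by Lemma 4 and (6). For weak interactions we can identify the constant in the threshold.

**Theorem 3.** *Let $A\sim G(n,p)$ with $p\to0$ and $np/\log n\to\infty$. Set*
$$m_0=\frac1{\theta^2}\sqrt{\frac{8\log n}{np}},$$
*and suppose $m_0/(np\log n)\to\infty$. Let $L\to1$ with $(L-1)/(\theta\sqrt{np})\to\infty$, and fix $\alpha\in(0,1)$. With probability tending to one over $A$, the following hold for the worst-case error probability over $S$ and $\Theta^\ast\in\mathbb M_S(\theta)$.*

1. *If $m\ge(1+\alpha)m_0$, it is $o(1)$ for $\widehat S_{\rm PL}$.*
2. *If $m\le(1-\alpha)m_0$, it is $1-o(1)$ for every estimator.*

The assumption on $m_0$ gives $\theta\sqrt{np}\to0$, so such $L$ exist. At the threshold $m\theta^2\to0$. Thus the whole matching is recovered although the deletion of one edge of weight $\theta$ would be asymptotically undetectable.

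## 4 Conclusion

The difficulty of Gaussian bipartite-to-unipartite matching is governed by $\Lambda$, the growth rate of the number of nearby copies of the graph. Several questions remain. We do not know whether the additive term $d$ is necessary, or whether the full likelihood succeeds under (3). Our estimators search over all copies, so the results are statistical and give no efficient algorithm. We also do not treat the Ising model, for which [1] proves consistency at fixed $n$.

## References

1. J. Arroyo, C. E. Priebe, V. Lyzinski. Graph matching between bipartite and unipartite networks: to collapse, or not to collapse, that is the question. arXiv:2002.01648.
2. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
3. J. Besag. Statistical analysis of non-lattice data. *The Statistician* 24, 1975.
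4. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 1983.
5. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
6. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
7. L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. arXiv:2010.16295.
8. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
9. Y. Han, P. Rigollet, G. Stepaniants. Covariance alignment: from maximum likelihood estimation to Gromov–Wasserstein. arXiv:2311.13595.
10. Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
11. J. H. Kim, B. Sudakov, V. Vu. On the asymmetry of random regular graphs and random graphs. *Random Structures Algorithms* 21, 2002.
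12. S. Misra, M. Vuffray, A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. arXiv:1703.04886.
13. M. Neykov, J. Lu, H. Liu. Combinatorial inference for graphical models. *Ann. Statist.* 47, 2019.
14. F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
15. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
16. Z. Ren, T. Sun, C.-H. Zhang, H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 2015.
17. A. Rothman, P. Bickel, E. Levina, J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Stat.* 2, 2008.
18. M. Talagrand. *Mean Field Models for Spin Glasses*. Springer, 2011.
19. W. Wang, M. Wainwright, K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*, 2010.
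20. Y. Wu, J. Xu, S. Yu. Settling the sharp reconstruction thresholds of random graph matching. arXiv:2102.00082.
21. M. H. Ahmad Yarandi, L. Ganassali. Sharp statistical thresholds for attributed Gaussian graph matching. arXiv:2603.23305.

# Appendix

Write $\Theta=\Theta^\ast$, $\eta=\sqrt{(d+\log n)/m}$, and $\|\cdot\|$ for the Euclidean or operator norm. We use four standard facts.

**(F1)** If $\mathbb P(X\in\mathcal G)\ge1/2$, then $\mathbb P(\operatorname{dist}(X,\mathcal G)\ge t)\le e^{-t^2/(2L)}$ in Frobenius distance [5].

**(F2)** The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [6]. If $m-k\ge4$ and $t\ge1$, the smallest is below $(m-k+1)/(et\sqrt m)$ with probability at most $t^{-(m-k+1)}$ [8, Proposition 10.4].

**(F3)** (Maurey–Pisier inequality [15].) Let $f$ take values in a Euclidean space, with $\mathbb Ef(X)=0$. Let $\dot f$ be its derivative at $X$ in the direction of an independent copy $Y$. For every seminorm $|\cdot|$ and $q\ge1$,
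$$\big\||f|\big\|_{L^q}\le\tfrac\pi2\big\||\dot f|\big\|_{L^q}.$$
It suffices that $f$ be smooth outside an algebraic set of codimension at least two, since almost every path $X\sin\phi+Y\cos\phi$ avoids such a set. If $\|\dot f\|_F\le\lambda(X)\|Y\|_F$ for all directions $Y$, then given $X$ the Gaussian vector $\dot f$ has covariance at most $L\lambda^2I$. By Jensen's inequality it may then be replaced, inside any seminorm, by $\sqrt L\lambda\Xi$, where $\Xi$ is standard Gaussian in the target space.

**(F4)** Let $\Xi$ be $n\times n$, with standard Gaussian or Rademacher entries on a pattern having at most $d+1$ positions in each row and column, and zeros elsewhere. If the entries are independent, or independent up to symmetry, then
$$\mathbb P\big(\|\Xi\|>C\sqrt{d+\log n}+t\big)\le e^{-ct^2}.$$
This is [2, Theorems 1.1 and 3.1, Corollary 3.2] combined with concentration of convex Lipschitz functions [5].

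## A Proof of Theorem 1, part 1

We show that every data matrix favoring a wrong copy is far from a set of typical matrices, and then apply (F1). The delicate estimates are needed only at the typical matrix. This use of concentration follows Talagrand's lower-tail arguments for free energies [18].

Assume $m\ge C(d+\log n)$. Fix $T\ne S$, and write $D=D_T$, $\delta=\delta_T$, $\mathcal W=\mathcal W_{S,T}$ and $J_i=\{i\}\cup S_i\cup T_i$. For $M\in\mathbb R^{n\times n}$, define
$$\|M\|_J^2=\sum_i\sum_{j\in J_i}M_{ji}^2,\qquad |M|_X=\|M\|+m^{-1/2}\max_j\|XM_{J_j}\|.$$
For any $X,X',Y\in\mathbb R^{m\times n}$ and $\Gamma=X'^\top Y+Y^\top X$,
$$\|M'^\top\Gamma M\|_J\le\sqrt m\,|M'|_{X'}\,|M|_X\,\|Y\|_F. \tag{7}$$
Indeed, the $(j,i)$ entry is $\langle X'M'_j,YM_i\rangle+\langle YM'_j,XM_i\rangle$. Sum the squares of the first term over $j\in J_i$ for fixed $i$, and those of the second over $i\in J_j$ for fixed $j$. Note that $\Gamma=X'^\top X'-X^\top X$ when $Y=X'-X$. When $X'=X$ we write $\Gamma_0$, which is the derivative of $X^\top X$ in the direction $Y$.

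Let $\omega=\omega(X)\ge1$ be the least number such that all singular values of all $X_{J_i}/\sqrt m$ lie in $[1/\omega,\omega]$. Then $\mathcal W=\{\omega\le2\sqrt L\}$ and $|I|_X\le2\omega$. By (F2), $\mathbb P(\mathcal W^c)\le e^{-cm}$ and $\mathbb E\omega^{40}\le Cn$. Cauchy–Schwarz, and (F2) again, give
$$\mathbb E[\omega^{20}1_{\mathcal W^c}]\le e^{-cm},\qquad \big\||M|_X\big\|_{L^2}\le C\|M\|\ \text{ for deterministic }M. \tag{8}$$

Let $v_i^\ast=\Theta_i/\Theta_{ii}$ and $\xi_i=Xv_i^\ast$. The vector $\xi_i$ is $\mathrm N(0,I/\Theta_{ii})$ and independent of $(X_j)_{j\ne i}$. Put $N_i^0=S_i$ and $N_i^1=T_i$. For $a\in\{0,1\}$, let $\Pi_i^a$ project onto the span of $X_{N_i^a}$, and let $z_i^a$ be the vector supported on $N_i^a$ with $Xz_i^a=\Pi_i^a\xi_i$. Define
$$v_i^a=v_i^\ast-z_i^a,\qquad r_i^a=Xv_i^a=(I-\Pi_i^a)\xi_i,\qquad u_i^a=\sqrt m\,v_i^a/\|r_i^a\|.$$
Let $V^\ast,Z^a,V^a,U^a$ be the matrices with these columns, and put $\sigma=|V^0|_X+|V^1|_X$. The vector $v_i^a$ is supported on $J_i$ and has $i$-th entry one, so
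$$\sqrt m/\omega\le\|r_i^a\|\le C\omega\sqrt m,\qquad\|v_i^a\|\le C\omega^2,\qquad\sigma\le C\sqrt n\,\omega^2. \tag{9}$$

The first lemma controls all $n$ regression errors jointly, in operator norm.

**Lemma 1.** *We have $\big\||Z^a|_X\big\|_{L^2}\le C\eta$ and $\|\omega^7\sigma\|_{L^2}\le C$.*

*Proof.* Drop the index $a$. Both $Z$ and $XZ$ have mean zero, because $\xi_i$ is independent of $X_{N_i}$. Differentiating the normal equations $(X^\top Xv_i)_{N_i}=0$ gives $(X^\top X\dot z_i)_{N_i}=(\Gamma_0v_i)_{N_i}$. By (7),
$$\|\dot Z\|_F\le2m^{-1/2}\omega^3|V|_X\|Y\|_F. \tag{10}$$
Hence (F3) and (F4) give $\big\|\|Z\|\big\|_{L^2}\le C\eta\,\big\|\omega^3|V|_X\big\|_{L^2}$.

Next apply (F3) to $XZ$, with the seminorm $M\mapsto m^{-1/2}\max_j\|M_{J_j}\|$. The derivative is $YZ+X\dot Z$. Given $X$, the first term contributes at most $C\|Z\|$ by (8). In the second, use (10) to replace $\dot Z$ by a multiple of a standard Gaussian $\Xi$ whose $i$-th column is supported on $N_i$.

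For a unit vector $w$, the Gaussian vector $X\Xi_{J_j}w$ has covariance $\sum_iw_i^2X_{N_i}X_{N_i}^\top$, with norm at most $m\omega^2$ and trace at most $dm\omega^2$. Take a $1/2$-net of size at most $5^{2d+1}$ for each $j$. Gaussian concentration and a union bound show that $\max_j\|X\Xi_{J_j}\|$ has conditional $L^2$ norm at most $C\omega\sqrt{m(d+\log n)}$. Altogether,
$$\big\||Z|_X\big\|_{L^2}\le C\eta\,\big\|\omega^4|V|_X\big\|_{L^2}\le C\eta\Big(1+\big\||Z|_X\big\|_{L^2}\Big).$$
The last step uses $|V|_X\le|V^\ast|_X+|Z|_X$ and (8) on $\mathcal W$, and (8) and (9) on $\mathcal W^c$. The left side is finite by (9), and $C\eta\le1/2$, so the first claim follows. Splitting on $\mathcal W$ in the same way gives the second. ∎

Let $b_i$ be the restriction of $v_i^\ast$ to $S_i\setminus T_i$, so that $\|b_i\|\le C$ and $\sum_i\|b_i\|^2\asymp\delta$. Define
$$F_0=m\sum_i\log\frac{\|r_i^1\|}{\|r_i^0\|},\qquad F_1=m\sum_i\frac{\langle Xb_i,r_i^1\rangle}{\|r_i^1\|^2},\qquad F_2=\frac1m\sum_i\langle Xb_i,r_i^1\rangle^2.$$
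Also put $h^2=\sum_i\|r_i^1-r_i^0\|^2$ and $\Delta=U^1-U^0$. For symmetric $\Gamma$, let
$$\Phi(\Gamma)=\frac12\sum_i\big(u_i^{1\top}\Gamma u_i^1-u_i^{0\top}\Gamma u_i^0\big)=\frac12\big\langle\Delta,\Gamma(U^0+U^1)\big\rangle .$$
By (9), $\sqrt m\|\Delta_i\|\le\omega\|X\Delta_i\|\le2\omega^2\|r_i^1-r_i^0\|$ and $|U^a|_X\le\omega|V^a|_X$. So for symmetric $\Gamma$ of the form in (7),
$$|\Phi(\Gamma)|\le2\,\omega(X')\,\omega^3\sigma h\,\|Y\|_F. \tag{11}$$

**Lemma 2.** *There is a set $\mathcal G\subset\mathcal W$ of probability at least $3/4$ on which*
$$\sigma\le C,\qquad h+|F_0|\le C\sqrt D,\qquad|F_1|\le C\sqrt{m\delta},\qquad F_2\le C\delta .$$

*Proof.* By Markov's inequality it suffices to prove the bounds in expectation. Lemma 1 handles $\sigma$. Conditioning the $i$-th term on $(X_j)_{j\ne i}$ gives $\mathbb EF_2\le C\delta$ and
$$\mathbb Eh^2\le L\sum_i\mathbb E\operatorname{Tr}(\Pi_i^1-\Pi_i^0)^2\le L\sum_i|S_i\triangle T_i|=4LD.$$

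The variable $\Theta_{ii}\|r_i^a\|^2$ is chi-squared with $m-|N_i^a|$ degrees of freedom. Since $S$ and $T$ have the same multiset of degrees, $\mathbb EF_0=0$. The normal equations give $\dot F_0=\Phi(\Gamma_0)$. By (F3), (11) and Lemma 1,
$$\mathbb E|F_0|\le C\,\mathbb E[\omega^4\sigma h]\le C\sqrt D.$$

The $i$-th term of $F_1$ is odd in $\xi_i$, so $\mathbb EF_1=0$. From $\dot r_i^1=Yv_i^1-X\dot z_i^1$ and (10), we get $\sum_i\|\dot r_i^1\|^2\le C\omega^8\sigma^2\|Y\|_F^2$. The derivative of $r/\|r\|^2$ has norm $\|\dot r\|/\|r\|^2$. Using (7) with $X'=0$ for the first sum below,
$$|\dot F_1|\le\omega^2\sum_i|\langle Yb_i,r_i^1\rangle|+\omega^2\sum_i\|Xb_i\|\|\dot r_i^1\|\le C\omega^7\sigma\sqrt{m\delta}\,\|Y\|_F .$$
Now (F3) and Lemma 1 give $\mathbb E|F_1|\le C\sqrt{m\delta}$. ∎

The next lemma is deterministic. All quantities on its right side are evaluated at $X$.

**Lemma 3.** *Let $X\in\mathcal G$, $X'\in\mathcal W$, $\rho=\|X'-X\|_F$ and $\Gamma=X'^\top X'-X^\top X$. Suppose the squared singular values of all $X'_{J_i}/\sqrt m$ are at least $\beta+\gamma$, where $\beta,\gamma\in(0,1]$. Then*
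$$R_T(X')-R_S(X')\ge F_0+\Phi(\Gamma)+\frac{\beta m}2\sum_i\|b_i\|^2\Big(\frac m{\|r_i^1\|^2}-C\beta\|b_i\|^2\Big)-C\Big(\sqrt{m\delta}+\delta+\frac{\rho^2}{\gamma^2}\Big).$$

*Proof.* Let $g_i=(\Gamma v_i^1)_{J_i}$. By (7), $\sum_i\|g_i\|^2\le Cm\rho^2$. Also $\|g_i\|\le Cm$, since $X,X'\in\mathcal W$.

The residual of $X'_i$ on $X'_{T_i}$ has the form $X'(v_i^1-w)$, where $w-b_i$ is supported on $T_i$. Thus $\|w\|\ge\|b_i\|$ and $\langle Xw,r_i^1\rangle=\langle Xb_i,r_i^1\rangle$. Expanding the square,
$$\begin{aligned}\|X'(v_i^1-w)\|^2&=\|r_i^1\|^2+v_i^{1\top}\Gamma v_i^1-2\langle Xb_i,r_i^1\rangle-2w^\top\Gamma v_i^1+\|X'w\|^2\\&\ge\|r_i^1\|^2+v_i^{1\top}\Gamma v_i^1-2\langle Xb_i,r_i^1\rangle+\beta m\|b_i\|^2-\frac{\|g_i\|^2}{\gamma m}\\&=:\|r_i^1\|^2(1+y_i).\end{aligned}$$
The ratio $\|X'(v_i^1-w)\|^2/\|r_i^1\|^2$ is at least $1+y_i$, and is also at least $c$. Its logarithm is therefore at least $y_i-Cy_i^2$, as one sees by treating $y_i\ge-1/2$ and $y_i<-1/2$ separately. Since $|v_i^{1\top}\Gamma v_i^1|\le C\|g_i\|$,
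$$m\sum_iy_i^2\le C\Big(\frac{\rho^2}{\gamma^2}+F_2+\beta^2m\sum_i\|b_i\|^4\Big).$$

The vector $v_i^0$ is feasible in the regression on $S_i$, so
$$\log\min_b\|X'_i-X'_{S_i}b\|^2\le\log\|r_i^0\|^2+v_i^{0\top}\Gamma v_i^0/\|r_i^0\|^2 .$$
Subtract, multiply by $m/2$, sum over $i$, and use the bounds on $F_1$ and $F_2$ from Lemma 2. ∎

*Proof of Theorem 1, part 1.* Apply Lemma 3 with $\gamma=1/(8L)$ and $\beta$ a small constant. By (11) and Lemma 2, for all $X\in\mathcal G$ and $X'\in\mathcal W$,
$$R_T(X')-R_S(X')\ge cm\delta-C(1+\rho)\sqrt D-C(1+\rho)^2 .$$
If $X'\in\mathcal A_{T,S}$, the left side is at most zero, so $(1+\rho)^2\ge c\psi_T$.

We may assume $\psi_T$ exceeds a large constant, since otherwise the claimed bound is trivial. Then $\operatorname{dist}(\mathcal G,\mathcal A_{T,S})\ge c\sqrt{\psi_T}$, and in particular $\mathcal G\subset\mathcal A_{S,T}$. By (F1), with probability at least $1-e^{-c\psi_T}$ the data lie within a third of this distance from $\mathcal G$. In that case $S$ beats $T$, and the data are not in $\mathcal A_{T,S}$. A union bound over $T$ proves the claim for $\widehat S_{\rm R}$.

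If $m\ge Cd\log n$, apply (F2) to all sets of at most $2d+1$ columns. With probability at least $1-e^{-cm}$ the data lie in every $\mathcal W_{S,T}$, and then lying outside $\mathcal A_{T,S}$ means $R_S<R_T$. This proves the claim for $\widehat S_{\rm PL}$.

Finally, (3) gives $\psi_T\ge Ck_T\log n$, and at most $n^k$ copies have $k_T=k$. ∎

## B Proof of Theorem 1, part 2

Suppose $\Theta_0$ has eigenvalues in $[1/(2L),2L]$ and $\Theta_0+M\succ0$. Apply $x-\log(1+x)\ge c\min(|x|,x^2)$ to the eigenvalues of $\Theta_0^{-1/2}M\Theta_0^{-1/2}$. This gives
$$\hat\ell(\Theta_0+M)-\hat\ell(\Theta_0)\le\langle\Theta_0^{-1}-\widehat\Sigma,M\rangle-c\min(\|M\|_F,\|M\|_F^2). \tag{12}$$

We first verify (5). It is trivial if $\delta_T\ge1/(8L^2)$. Otherwise, setting the entries of $\Theta$ on $S\setminus T$ to zero gives a feasible matrix for $T$ and lowers the expected log-likelihood by at most $C\delta_T$. The same is then true of $\widetilde\Theta_P$, and (12) with $\Theta_0=\Theta$ and $\widehat\Sigma=\Sigma$ gives (5).

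*Proof of Theorem 1, part 2.* Write $\|\cdot\|_{F,\mathcal I}$ for the Frobenius norm on a symmetric set $\mathcal I$ of entries. For $\|M\|_F=1$, the variable $\langle M,\widehat\Sigma-\Sigma\rangle$ is an average of centered variables with bounded subexponential norm. By Bernstein's inequality and a net, if $|\mathcal I|+t\le m$, then
$$\mathbb P\big(\|\widehat\Sigma-\Sigma\|^2_{F,\mathcal I}>C(|\mathcal I|+t)/m\big)\le e^{-t}.$$
Apply this with $t=n$ to the set $\mathcal I_S$ consisting of $S$ and the diagonal, and with $t=3k_T\log n$ to each $T\setminus S$. All these bounds hold together with probability at least $1-C/n$.

As in [17] and [1], (12) now shows that the maximizer $\widehat\Theta$ supported on $\mathcal I_S$ exists, and that $M=\widehat\Theta-\Theta$ satisfies $\|M\|_F^2\le C(\|A\|_F^2+n)/m$.

We next bound $\|M\|$. Let $\mathcal P$ restrict a matrix to $\mathcal I_S$. On symmetric matrices supported there, the operator $\mathcal H(M)=\mathcal P(\Sigma M\Sigma)$ has eigenvalues at least $L^{-2}$. The likelihood equations $\mathcal P(\widehat\Theta^{-1}-\widehat\Sigma)=0$ read
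$$M=f(X)+\mathcal H^{-1}\mathcal P(\Sigma M\widehat\Theta^{-1}M\Sigma),\qquad f(X)=\mathcal H^{-1}\mathcal P(\Sigma-\widehat\Sigma).$$
The remainder has Frobenius norm at most $C\|M\|_F\|M\|\le\|M\|/2$. Moreover,
$$\|\dot f\|_F\le Cm^{-1}\max_i\|X_{\{i\}\cup S_i}\|\,\|Y\|_F.$$
So (F2)–(F4) with $q=\log n$, and Markov's inequality, give $\|f\|\le C\eta$ with probability at least $1-1/n$. Hence $\|M\|\le C\eta$. Both bounds on $M$ also hold for $\widehat\Theta^{-1}-\Sigma$.

Every pair in $S\triangle T$ meets a fixed set of $k_T$ vertices. Therefore any symmetric $M'$ satisfies
$$\|M'\|_{F,S\triangle T}^2\le\min\{2k_T\|M'\|^2,\ \|M'\|_F^2\}.$$
Let $\kappa$ be the bracket in (4). Since $D_T\le\kappa$, we obtain
$$\|M\|_{F,S\setminus T}^2+\|\widehat\Theta^{-1}-\widehat\Sigma\|_{F,T\setminus S}^2\le C\kappa/m .$$
By (4), every precision matrix $\Theta'$ supported on $T$ and the diagonal then has $\|\Theta'-\widehat\Theta\|_F\ge\sqrt{\delta_T}$. The likelihood equations and (12) give
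$$\hat\ell(\Theta')-\hat\ell(\widehat\Theta)\le\|\Theta'-\widehat\Theta\|_F\Big(C\sqrt{\kappa/m}-c\min\{1,\sqrt{\delta_T}\}\Big)<0. \qquad∎$$

## C Proof of Theorem 2

We first verify (6). Listing the pairs in $S\triangle T$ shows that $\nu(r)\le n^{4r}$. For the lower bound, fix an edge $\{u,v\}$ and transpose $u$ with a vertex outside $S_v\cup\{v\}$. Different choices give $v$ different neighborhoods, so $\nu(2d)\ge n-d-1\ge n/3$ when $d<n/2$. These two estimates give (6).

*Proof of Theorem 2, part 1.* We have $d\theta^2\le L^2$. By (6), either $d\ge n/2$ or $\Lambda/\theta^2\ge c\log n$. So the stated sample size ensures $m\ge C(d+\log n)$.

Since $\delta_T\ge\theta^2D_T$, it also ensures $c\psi_T\ge C'\Lambda D_T$, with $C'$ as large as we wish. List the copies $T\ne S$ in order of increasing $D_T$. The $j$-th has $\nu(D_T)\ge j$, so $\Lambda D_T\ge\log(j/\varepsilon)$. Theorem 1 bounds the error probability by $C\sum_j(\varepsilon/j)^{C'}\le\varepsilon$. ∎

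For the lower bound, a *signing* of an edge set is a symmetric matrix equal to $\pm\theta$ on those edges and zero elsewhere. A uniform signing $K$ of any subgraph of a copy satisfies
$$\mathbb P(\|K\|>1/8)\le\theta^4. \tag{13}$$
This follows from the assumption on $\theta$, using either $\|K\|\le d\theta$ or (F4).

*Proof of Theorem 2, part 2.* Fix $S$. Let $Q$ be the law of the data when $\Theta=I+K$ and $K$ is uniform among signings of $S$ with norm at most $1/2$.

For $T\ne S$, let $K^0,K^1,K^2$ be independent and uniform among signings with norm at most $1/4$ of $S\cap T$, $T\setminus S$ and $S\setminus T$, respectively. Let $Q_T$ and $Q_T'$ be the laws of the data for $\Theta=I+K^0+K^1$ and $\Theta=I+K^0+K^2$. Thus $Q$ and $Q_T$ are mixtures over $\mathbb M_S(\theta)$ and $\mathbb M_T(\theta)$. We claim that
$$\mathrm{KL}(Q_T\|Q)\le CD_T\,\iota,\qquad\iota=\min\{m\theta^2,\ m(m+d)\theta^4\}. \tag{14}$$

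By (13), $Q_T'\le(1-\theta^4)^{-2}Q$, so replacing $Q$ by $Q'_T$ costs at most $C\theta^4\le C\iota$. By joint convexity of KL we may also fix $K^0$. Call the two resulting mixtures $Q_1$ and $Q_2$, and let $Q_0$ be the law for $\Theta=I+K^0$.

*Reduction to Fisher information.* This step follows the HWI argument of [14]. Let $q_a=dQ_a/dQ_0$ and $\bar K^a(X)=\mathbb E[K^a\mid X]$. Then $\nabla\log q_a=-X\bar K^a$. Set $I_a=\mathbb E_{Q_a}\|X\bar K^a\|_F^2$. The Gaussian log-Sobolev and transportation inequalities [5, 14] give
$$\mathrm{KL}(Q_a\|Q_0)\le I_a,\qquad W_2^2(Q_a,Q_0)\le4I_a .$$
By Jensen's inequality under the posterior at $X$,
$$\begin{aligned}\log\frac{q_2(X')}{q_2(X)}&\ge-\tfrac12\big\langle\bar K^2(X),X'^\top X'-X^\top X\big\rangle\\&\ge-\|X\bar K^2(X)\|_F\|X'-X\|_F-\tfrac18\|X'-X\|_F^2 .\end{aligned}$$
Couple $X'\sim Q_1$ and $X\sim Q_2$ optimally. Since $\mathbb E\log q_2(X)\ge0$, we get
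$$\mathrm{KL}(Q_1\|Q_2)=\mathrm{KL}(Q_1\|Q_0)-\mathbb E\log q_2(X')\le C(I_1+I_2).$$

*Bounding the Fisher information.* Write $K=K^a$. Jensen's inequality gives $I_a\le\mathbb E\|XK\|_F^2\le4mD_T\theta^2$, which proves (14) if $m\theta^2\ge1$.

Suppose $m\theta^2<1$, and let $E_i$ be the support of $K_i$. Then
$$I_a\le\sum_i\sum_{j\in E_i}\mathbb E\big[\|X_{E_i}\|^2\bar K_{ij}^2\big]\le C(m+d)\sum_i\sum_{j\in E_i}\big(\mathbb E\bar K_{ij}^4\big)^{1/2}.$$
Conditioning also on all the other signs can only increase this fourth moment. If $\|K\|\le1/8$, both signs at $\{i,j\}$ are allowed. The conditional mean then has absolute value $\theta|\tanh(\lambda/2)|$, where $\lambda$ is the log-likelihood ratio between the two signs.

Given $K$, the variable $\lambda$ is a sum of $m$ i.i.d. terms. Each is a constant plus or minus $2\theta x_ix_j$, for a row $x$ of the data, and has mean $O(\theta^2)$. Its fourth moment is thus at most $Cm^2\theta^4$. Together with (13), this gives $\mathbb E\bar K_{ij}^4\le Cm^2\theta^8$. Hence $I_a\le CD_Tm(m+d)\theta^4$, and (14) follows.

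*Conclusion.* Suppose $\widehat S$ has error probability at most $\varepsilon$, and let $r$ attain the maximum defining $\Lambda$. Some $T\neq S$ with $D_T\le r$ has $Q(\widehat S=T)\le\varepsilon/\nu(r)$, whereas $Q_T(\widehat S=T)\ge3/4$. By data processing,
$$Cr\iota\ge\tfrac34\log(\nu(r)/\varepsilon)-\log2\ge\tfrac14r\Lambda .$$
So $\iota\ge c\Lambda$, which gives both lower bounds. ∎

## D Proof of Theorem 3

All $o(\cdot)$ terms below are uniform in $T$ and $\Theta$. We use Appendix A with $L=2$. The first lemma is a standard asymmetry estimate; compare [11].

**Lemma 4.** *Let $p\le1/3$ and $np/\log n\to\infty$. With high probability, all degrees are $(1+o(1))np$ and the following holds. Let a permutation move exactly the vertices of a set $\mathcal K$ of size $k\ge2$, and let it take $S$ to $T$. Let $S_{\mathcal K}$ be the set of edges of $S$ meeting $\mathcal K$, and put $n_k=k(n-k)+\binom k2$. Then, uniformly,*
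$$|S_{\mathcal K}|=(1+o(1))pn_k,\qquad D_T=(1+o(1))p(1-p)n_k .$$

*Proof.* There are $n_k\ge k(n-1)/2$ pairs meeting $\mathcal K$, and the permutation fixes at most $k/2$ of them. Properly color the cycles it induces on the others with three colors. Within a color class, the events that a pair is an edge and its image is not are independent, each with probability $p(1-p)$.

For fixed $\gamma>0$, Chernoff's bound shows that each of these three counts, and $|S_{\mathcal K}|$, deviates from its mean by $\gamma knp$ with probability at most $2e^{-c_\gamma knp}$. Sum over the at most $n^k$ permutations and over $k$, and let $\gamma\to0$ slowly. The degrees are handled in the same way. ∎

Fix such a graph. In particular it has $n!$ copies.

For part 1, let $\widetilde X=X\Theta^{1/2}$, which has i.i.d. standard Gaussian entries, and let $G=\widetilde X^\top\widetilde X$. Let $\mathcal R$ be the event that, for every set $J$ of at most $2d+1$ columns:

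- the singular values of $X_J/\sqrt m$ and $\widetilde X_J/\sqrt m$ lie within $\tau$ of one;
- $\|(\widetilde X-X)_J\|\le\tau\sqrt m$.

Since $m\gg d\log n$ and $L\to1$, (F2) gives $\mathbb P(\mathcal R)\to1$ for some $\tau\to0$.

Let $s$ be a symmetric $\{0,\pm1\}$ matrix with zero diagonal, at most $2d$ non-zero entries per row, and $q$ non-zero entries below the diagonal. Define
$$H_s=\frac1m\sum_{j<i}s_{ij}(G_{ij}^2-G_{jj})=\sum_i\big(\widetilde X_i^\top\Omega_i\widetilde X_i-\operatorname{Tr}\Omega_i\big),\qquad\Omega_i=\frac1m\sum_{j<i}s_{ij}\widetilde X_j\widetilde X_j^\top .$$
The ranks of the $\Omega_i$ sum to at most $q$, and on $\mathcal R$ their norms are at most $(1+\tau)^2$. Replace $\Omega_i$ by zero when this norm bound fails, which depends only on earlier columns. The conditional log-moment generating function of the $i$-th term is at most $\lambda^2\|\Omega_i\|_F^2/(1-2\lambda\|\Omega_i\|)$. The sub-gamma tail bound [5] gives
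$$\mathbb P\Big(\mathcal R\cap\big\{\pm H_s>(1+\tau)^2(2\sqrt{qt}+2t)\big\}\Big)\le e^{-t}. \tag{15}$$

**Lemma 5.** *Fix $\gamma\in(0,1/4)$, and let $s=1_S-1_T$ and $t\ge\log n$. On $\mathcal R$, outside an event of probability at most $e^{-t}$,*
$$R_T-R_S\ge H_s+(1-3\gamma)m\delta-o(\sqrt{Dt})-C_\gamma t .$$

*Proof.* Let $\widetilde\Delta_{ji}=s_{ij}G_{ij}/m$. We first show that, with probability $1-o(1)$,
$$|U^a-I|_X=o(1),\qquad m\|\Delta-\widetilde\Delta\|_F^2=o(D). \tag{16}$$
By Lemma 1 and (8), $|V^a-I|_X=o(1)$ with probability $1-o(1)$. On $\mathcal R$ this gives $\|r_i^a\|^2=(1+o(1))m$ for all $i$, and the first claim follows.

Let $w_i=v_i^1-v_i^0$, which is supported on $S_i\cup T_i$. Its $i$-th entry is zero, so
$$\|r_i^1\|^2-\|r_i^0\|^2=w_i^\top X^\top X(v_i^0+v_i^1)=o(m\|w_i\|).$$
Consequently,
$$\Delta_i=w_i+o(\|w_i\|)=m^{-1}\big(X^\top(r_i^1-r_i^0)\big)_{S_i\cup T_i}+o(\|w_i\|).$$
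The $j$-th entry of $X^\top(r_i^1-r_i^0)$ vanishes for $j\in S_i\cap T_i$. For $j\in S_i\triangle T_i$ it equals $s_{ij}\langle X_j,r_i^a\rangle$, where $a$ is such that $j\notin N_i^a$. Now
$$\langle X_j,r_i^a\rangle-G_{ij}=\big(\langle X_j,\xi_i\rangle-G_{ij}\big)-\langle\Pi_i^aX_j,\xi_i\rangle .$$
The first term is a sum of $m$ i.i.d. centered variables of variance $o(1)$. The second has second moment at most $L\,\mathbb E\|\Pi_i^aX_j\|^2\le o(m)+Cd$, because the population regression of $X_j$ on $X_{N_i^a}$ explains variance $o(1)$. Since $m\sum_i\|w_i\|^2\le Ch^2$ on $\mathcal R$ and $\mathbb Eh^2\le CD$, Markov's inequality gives (16).

Let $\mathcal G'$ be the part of $\mathcal G\cap\mathcal R$ on which these estimates hold and $|H_s|\le C\sqrt D$. By (15), $\mathbb P(\mathcal G')\ge1/2$. Take $X\in\mathcal G'$ and $X'\in\mathcal R$, define $\rho$ and $\Gamma$ as in Lemma 3, and put $\widetilde\Gamma=\Theta^{1/2}\Gamma\Theta^{1/2}$. By (7),
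$$\|\Gamma\|_J\le C\sqrt m\rho,\qquad\|\Gamma(U^a-I)\|_J+\|\widetilde\Gamma-\Gamma\|_J=o(\sqrt m\rho).$$
So $\Phi(\Gamma)=\langle\widetilde\Delta,\widetilde\Gamma\rangle+o(\sqrt D\rho)$. Expanding the definition of $H_s$ gives
$$H_s(X')-H_s(X)=\langle\widetilde\Delta,\widetilde\Gamma\rangle+O\big(\rho^2+\sqrt{dD/m}\,\rho\big).$$

Apply Lemma 3 with $\beta=1-2\gamma$. Here $\|b_i\|=o(1)$ and $\sum_i\|b_i\|^2=(2+o(1))\delta$, so
$$R_T(X')-R_S(X')\ge H_s(X')+(1-3\gamma)m\delta-C\sqrt D-o(\sqrt D\rho)-C_\gamma(1+\rho^2).$$
By (F1), with probability at least $1-e^{-t}$ the data lie within $2\sqrt t$ of $\mathcal G'$. Taking $X'$ to be the data proves the lemma. ∎

*Proof of Theorem 3, part 1.* For a permutation moving a set $\mathcal K$ of $k$ vertices, take $t=(1+\gamma)k\log n$. By Lemma 4, $t=o(D)$. Since $\sum_kn^ke^{-t}=o(1)$, Lemma 5 and the uses of (15) below hold for all permutations simultaneously with probability $1-o(1)$.

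If $k\le\gamma n$, then $D\ge(1-\gamma)knp$, and (15) with $q=2D$ gives $H_s\ge-(1+o(1))\sqrt{8Dt}$.

If $k>\gamma n$, then $D\ge(1-\gamma)knp/2$. We use a device of Wu, Xu and Yu [20] and write $H_s=H_{1_{S_{\mathcal K}}}-H_{1_{T_{\mathcal K}}}$. Both terms have $q=(1+o(1))D$, because $p\to0$. The first depends only on $\mathcal K$, so (15) with $n$ in place of $t$ shows that it is $o(\sqrt{Dt})$ for all of the at most $2^n$ sets. Applying (15) to the second gives $H_s\ge-(1+o(1))\sqrt{4Dt}$.

In both cases, Lemma 5 and $\delta\ge D\theta^2$ give
$$R_T-R_S\ge Dm_0\theta^2\left((1-3\gamma)(1+\alpha)-\sqrt{\frac{1+\gamma}{1-\gamma}}-o(1)\right).$$
This is positive when $\gamma$ is small enough. ∎

*Proof of Theorem 3, part 2.* Samples can be discarded, so take $m=\lfloor(1-\alpha)m_0\rfloor$. Put $\mu^2=m\theta^2$. Then $\mu\to0$ and $d\theta^2=o(\mu^2)$.

Draw $S$ uniformly from the $n!$ copies. Let $\Theta=I+K$, where $K$ is a uniform signing of $S$ conditioned on $\|K\|\le C\theta\sqrt d$. By (F4) the conditioning event has probability $1-o(1)$, and on it $\Theta\in\mathbb M_S(\theta)$. For $e=\{i,j\}$, set $x_e=\theta\langle X_i,X_j\rangle$. The density of the data relative to a standard Gaussian matrix is
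$$e^{\Psi}\prod_{e\in S}\frac{\exp(-K_ex_e/\theta)}{\cosh x_e},\qquad\Psi=\frac m2\log\det\Theta+\sum_{e\in S}\log\cosh x_e .$$
The product averages to one over unconditioned signs. Hence every estimator satisfies
$$\mathbb P(\widehat S=S,\ \Psi\le y)\le(1+o(1))\,e^y/n!\,.$$
Since $|S|\mu^4/4=(1+o(1))(1-\alpha)^2n\log n$, it suffices to show that $\Psi\le(1+o(1))|S|\mu^4/4$ with high probability.

First, $\log(1+x)\le x-x^2/2+x^3/3$ gives
$$\frac m2\log\det\Theta\le-\frac{|S|\mu^2}2+\frac m6\operatorname{Tr}K^3 .$$
Sign products of distinct triangles are orthogonal before conditioning. So $\mathbb E(m\operatorname{Tr}K^3)^2\le Cm^2\theta^6|S|d\le n^2$, and the cubic term is $o(n\log n)$ with high probability.

Now condition on $K$. The gradient of $\sum_e\log\cosh x_e$ with respect to $X_i$ has squared norm at most $\theta^2|S_i|\|X_{S_i}\|^2$. By (F3), this sum has variance at most $C|S|\mu^2\le n^2$, so only its mean matters.

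We have $\mathbb Ex_e^2=\mu^2\Sigma_{ii}\Sigma_{jj}+\mu^2(m+1)\Sigma_{ij}^2$. The identities $\Sigma=I-K\Sigma=I-K+K\Sigma K$ give
$$\Sigma_{ii}\le1+2d\theta^2,\qquad\sum_{e\in S}\Sigma_e^2\le(1+o(1))|S|\theta^2.$$
Therefore
$$\tfrac12\sum_{e\in S}\mathbb Ex_e^2\le|S|\Big(\tfrac12\mu^2+\big(\tfrac12+o(1)\big)\mu^4\Big).$$

The function $\varphi(x)=x^2/2-\log\cosh x$ increases with $|x|$, and $\varphi(x)\sim x^4/12$ at zero. By the Berry–Esseen theorem, $(x_e-\mathbb Ex_e)/\mu$ converges to a standard normal $g$ in Kolmogorov distance, uniformly in $e$ and $K$. Shifting $g$ can only increase $\mathbb P(|g|>y)$, so $\mathbb P(|x_e|>\mu y)\ge\mathbb P(|g|>y)-o(1)$. Fatou's lemma then gives $\mathbb E\varphi(x_e)\ge(1/4-o(1))\mu^4$.

Combining these bounds, with high probability,
$$\Psi\le|S|\Big(-\tfrac12\mu^2+\tfrac12\mu^2+\tfrac12\mu^4-\tfrac14\mu^4+o(\mu^4)\Big)=(1+o(1))\frac{|S|\mu^4}4. \qquad∎$$
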